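# Monitoring the Restricted Isometry Property Without False Alarms: An Asymptotically Sharp Matrix–Vector Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Normalized Iterative Hard Thresholding comes with a monitor: its iterates give, almost for free, a lower bound on the restricted condition number that governs its recovery guarantee. We determine how far such a monitor can be improved. Consider any procedure that applies an unknown $M\times N$ matrix and its transpose to adaptively chosen vectors, and that overestimates the restricted condition number of order $2K$ with at most exponentially small probability. Suppose that $N/K$ and $M/(K\ln(N/K))$ are large. We prove that an estimate within a factor $D$, with $D$ bounded away from one, requires $(4-o(1))K\ln(N/K)/t(D)$ products in the worst case, where $t$ is an explicit function. A random sketch followed by exhaustive search attains this bound up to a factor $1+o(1)$ and an additive $O(K)$. The leading constant is therefore exact for every fixed $D$. When $K$ is at most a small power of $N$, the lower bound also holds for procedures with constant error probability.

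*Index Terms*—Compressed sensing, iterative hard thresholding, restricted isometry property, matrix–vector complexity, lower bounds.

## I. INTRODUCTION

Compressed sensing recovers a vector $x\in\mathbb R^N$ with at most $K$ nonzero elements from an observation

$$y=\Phi x+e, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ and $e$ is noise. In large problems $\Phi$ is often available only through two routines, one that applies $\Phi$ and one that applies $\Phi^T$. We call one use of either routine a *product*.

The Normalized Iterative Hard Thresholding algorithm (NIHT) of Blumensath and Davies [1] suits this setting. If $\Phi$ is sufficiently well conditioned on sparse vectors, the number of products it needs is logarithmic in the signal to noise ratio. A user, however, seldom knows whether this hypothesis holds. For this reason, [1, Sec. III-C] proposes to monitor the algorithm by recording how much $\Phi$ stretches each update. If these factors differ too much, the hypothesis is certainly false.

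This monitor raises no false alarms, but it may miss a violation. One might try to improve it with restarts, test signals or power iterations. We ask how many products *any* monitor needs before a small reading carries information.

Our main result is that a monitor that is accurate to a fixed factor $D>1$ needs, to leading order,

$$\frac{4K\ln(N/K)}{\rho-1-\ln\rho}\quad\text{products},\qquad \rho=\frac{\ln D}{D-1}, \tag{2}$$

and that this many suffice if computation is free. The lower bound assumes that false alarms are impossible or exponentially unlikely, and that $N/K$ and $M/(K\ln(N/K))$ are large. It covers all such $K$, from $K=1$ to a small constant fraction of $N$, and uses no complexity assumption.

Note that $M$ products reveal the whole matrix. In the usual regime, where $M$ is a large constant multiple of $K\ln(N/K)$, reliable monitoring thus costs a constant fraction of reading $\Phi$.

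## II. MONITORING NORMALIZED ITERATIVE HARD THRESHOLDING

### A. Conditions on $\Phi$

Let $\alpha_{2K}$ and $\beta_{2K}$ be the minimum and the maximum of $\|\Phi v\|$ over $2K$-sparse unit vectors $v$. Norms are Euclidean for vectors and spectral for matrices. Following [1], [2], for $\Phi\ne0$ put

$$\gamma_{2K}=\beta_{2K}^2/\alpha_{2K}^2-1\in[0,\infty].$$

We call $1+\gamma_{2K}$ the restricted condition number.

### B. The Recovery Guarantee and the Monitor

NIHT starts at zero and iterates $x^{n+1}=H_K(x^n+\mu^n\Phi^T(y-\Phi x^n))$, where $H_K$ keeps the $K$ elements of largest magnitude and $\mu^n$ is an adaptive step size. Suppose that $x$ is $K$-sparse, that $\gamma_{2K}<1/8$, and that a companion condition on the line search holds. It is shown in [1] that

$$\|x-x^n\|\le 2^{-n}\|x\|+8\|e\|/\beta_{2K}. \tag{3}$$

The monitor of [1] uses the nonzero updates to report

$$\hat\gamma=\max_{n,n'}\frac{b^n}{b^{n'}}-1,\qquad b^n=\frac{\|\Phi(x^{n+1}-x^n)\|^2}{\|x^{n+1}-x^n\|^2}. \tag{4}$$

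Updates are $2K$-sparse, so $\hat\gamma\le\gamma_{2K}$.

### C. Earlier Lower Bounds

Deciding the restricted isometry property is NP-hard [3], [4], even approximately [5]. There is also conditional evidence of average-case hardness [6], [7]. The instances in [7] have Gaussian rows whose variance is altered in one sparse direction, and we use the same model. Detection from independent samples of this model is studied in [8], [9].

The closest bound on access to the matrix is that of Mai *et al.* [10]. They show that an oblivious sketch needs on the order of $K\ln(N/K)/\epsilon^2$ rows to solve sparse regression within a factor $1+\epsilon$, and that a Gaussian sketch attains this order. Rashtchian *et al.* [11] give matrix–vector lower bounds for a related sparse detection problem, with integer queries and up to logarithmic factors. Adaptive matrix–vector lower bounds are also known for eigenvector problems [12], [13] and linear systems [14].

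### D. Discussion on These Results

The hardness results concern running time for an explicitly given matrix. The sketching bound fixes all probes in advance, applies them on one side only, and leaves the constant open. A monitor such as (4) uses both $\Phi$ and $\Phi^T$, and each probe depends nonlinearly on earlier answers. We know of no earlier result that determines the number of products in this setting, even up to a constant factor.

## III. THE COST OF MONITORING

### A. Monitors and the Threshold

A *monitor with budget $q$* is a randomized procedure that knows $M,N,K$, makes at most $q$ adaptively chosen products, and returns a reading $\hat\gamma\in[0,\infty]$. Products are exact and all other computation is free. The monitor is *sound* if $\hat\gamma\le\gamma_{2K}$ always holds. It is *$\eta$-sound* if

$$\Pr(\hat\gamma>\gamma_{2K})\le (K/N)^{\eta K}\quad\text{for every }\Phi\neq0 .$$

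Running NIHT on any collection of test signals and reporting (4) is a sound monitor.

Put $d(\rho)=\rho-1-\ln\rho$. For $D>1$ let

$$\rho_-(D)=\frac{\ln D}{D-1}<1,\qquad \rho_+(D)=D\rho_-(D)>1 .$$

Then $d(\rho_+)-d(\rho_-)=(D-1)\rho_--\ln D=0$. We denote the common value of $d(\rho_\pm)$ by $t(D)$ and define

$$q^\star(D)=\frac{4K\ln(N/K)}{t(D)}. \tag{5}$$

The function $t$ is positive, continuous and increasing. It satisfies $t(D)\le\ln D$, and $t(D)/\ln D\to1$ as $D\to\infty$.

### B. A Monitor That Attains the Threshold

The following monitor uses $p+2$ products.

- Draw $S\in\mathbb R^{p\times M}$ with independent $\mathcal N(0,1/p)$ entries, and form $S\Phi$ using $\Phi^T$.
- Find $2K$-sparse unit vectors $v_+$ and $v_-$ that maximize and minimize $\|S\Phi v\|$.
- Report $\hat\gamma=\|\Phi v_+\|^2/\|\Phi v_-\|^2-1$, or zero if $\|\Phi v_+\|\le\|\Phi v_-\|$.

It is sound for the same reason as (4). Its second step is an exhaustive search, so it is economical in products only.

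*Theorem 1:* For each $\epsilon\in(0,1)$ there are $C,c>0$ such that the following holds. Let $D\ge1+\epsilon$ and $N\ge 2K$. For some budget $q\le(1+\epsilon)q^\star(D)+CK$ and every $\Phi\ne0$, the above monitor satisfies

$$1+\gamma_{2K}\le D(1+\hat\gamma)$$

with probability at least $1-e^{-cq}$.

The proof, in Appendix A, is the usual net argument [10], [15] with attention to constants. Our main contribution is the converse.

### C. Lower Bounds

*Theorem 2:* For all $\epsilon,\eta\in(0,1)$ there are $C,c>0$ such that the following holds. Let

$$D\ge1+\epsilon,\qquad N\ge CK,\qquad M\ge CK\ln(N/K). \tag{6}$$

There is a random $M\times N$ matrix $\Phi$ on which every $\eta$-sound monitor with budget at most $(1-\epsilon)q^\star(D)$ satisfies

$$\hat\gamma\le\epsilon\qquad\text{and}\qquad 1+\gamma_{2K}>D(1+\hat\gamma)$$

with probability at least $1-(K/N)^{cK}$.

By averaging, each monitor also fails on some fixed matrix. Just below the threshold, the monitor not only misses the factor $D$ but reports a nearly perfect isometry.

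The constants do not depend on $D$. Theorems 1 and 2 therefore agree to leading order whenever $D$ is bounded away from one and $\ln D=o(\ln(N/K))$.

For smaller $K$, the requirement on false alarms can be dropped.

*Theorem 3:* For each $\epsilon\in(0,1/2)$ there are $C,c>0$ such that the following holds under (6) and $K\le N^c$. No procedure with at most $(1-\epsilon)q^\star(D)$ products can decide between $\gamma_{2K}\le\epsilon$ and $1+\gamma_{2K}>D$ with success probability at least $1/2+\epsilon$ on every matrix of either kind.

Both theorems are proved in Appendices B and C.

### D. Consequences for Sparse Recovery

*Corollary 4:* Let $0<\epsilon\le1/4$, let $M,N,K$ be as in Theorem 2, and let $1\le q\le K\ln(N/K)$. There is a random $\Phi$ with the following property. Fix any $x$ and $e$, and run NIHT on (1) for at most $q$ products, counting the one that forms $y$. With probability at least $1-(K/N)^{cK}$, the reading (4) is at most $\epsilon$ while

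$$1+\gamma_{2K}>(N/K)^{3K/q}.$$

Indeed, for $D=(N/K)^{3K/q}\ge e^3$, the inequality $t(D)\le\ln D$ gives $q\le\frac34q^\star(D)$.

The hidden violation can also destroy the error bound (3), whichever algorithm is used.

*Theorem 5:* For each $\epsilon\in(0,1)$ there are $C,c>0$ such that the following holds. Let $K\ge2$, $N\ge CK$, $M\ge CK\ln(N/K)$ and $1\le q\le cK\ln(N/K)$. Consider a procedure that receives $y$, makes fewer than $q$ products, and returns an estimate $\hat x$ and a reading $\hat\gamma$ that never exceeds $\gamma_{2K}$. For every $\sigma>0$ and every $x_0$ with at most $K/2$ nonzero elements, there are $\Phi$, $e$ and a $K$-sparse $x$, with $y=\Phi x+e=\Phi x_0$, such that with probability at least $1/3$

$$\hat\gamma\le\epsilon\qquad\text{and}\qquad\|x-\hat x\|\ge\sigma\ge\frac12\Big(\frac NK\Big)^{K/(12q)}\frac{\|e\|}{\beta_{2K}} .$$

The proof is in Appendix C.

### E. Discussion on the Proof

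For fixed $D$, we take a Gaussian matrix and change the variance of its rows to about $\rho_+(D)$ in one random sparse direction and about $\rho_-(D)$ in another. Each direction has entropy about $2K\ln(N/K)$. A fixed probe of $\Phi^T$ has Kullback–Leibler divergence about $t(D)/2$ for each. The quotient of these numbers is (5).

The difficulty is adaptivity. The whole matrix contains far more evidence than is needed, and a probe that overlaps a hidden direction extracts it much faster than a fixed one. Moreover, when $K$ is proportional to $N$, the span of the probes need not have vanishing overlap with that direction.

As in [12], we truncate the likelihood when the overlap becomes large. We then bound a fractional moment of the truncated likelihood, a device from information theory [16]. Finally, we show that a large overlap forces part of the hidden support to appear in a short list determined by the probes. The moment bound makes this exponentially unlikely.

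## IV. NUMERICAL VALUES

The table gives the coefficient of $K\ln(N/K)$ in (5).

| $D$ | $9/8$ | $5/4$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|---|
| $4/t(D)$ | $2307$ | $643$ | $67.0$ | $6.46$ | $1.89$ |

The first two columns correspond to the conditions $\gamma_{2K}<1/8$ and $\gamma_{2K}<1/4$ in [1]. These are limiting values. We have not optimized the constants in (6) and make no claim for problems of moderate size.

## V. CONCLUSION

A large reading of the monitor in [1] disproves the hypothesis of the recovery theorem. For a general matrix, a small reading cannot be made conclusive at comparable cost. Under (6), accuracy to a fixed factor $D$ without false alarms costs $q^\star(D)$ products to leading order, and adaptivity saves nothing over a random sketch with two verifying products.

These are worst-case statements, and they do not restrict monitors that exploit known structure in $\Phi$. Two questions remain open here: whether Theorem 3 holds without $K\le N^c$, and how much of the additive $O(K)$ in Theorem 1 is needed for very large $D$.

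## APPENDIX A
## PROOF OF THEOREM 1

We use two standard facts throughout.

- The probability that $\chi^2_p/p$ is at least $\rho>1$, or at most $\rho<1$, is at most $e^{-pd(\rho)/2}$ (Chernoff's bound).
- For an $m\times r$ standard Gaussian matrix with $r\le m$, each of the events $\sigma_{\max}>\sqrt m+\sqrt r+h$ and $\sigma_{\min}<\sqrt m-\sqrt r-h$ has probability at most $e^{-h^2/2}$ [17].

Put $k=2K$ and $D_1=(1-2\nu)^3D$. By the properties of $t$, we can choose $\nu\in(0,1/4)$, depending only on $\epsilon$, so that $D_1>1$ and $t(D)\le(1+\epsilon/4)t(D_1)$ for all $D\ge1+\epsilon$. Write $\rho_\pm=\rho_\pm(D_1)$.

For each set of $k$ columns of $\Phi$, take a $(\nu/\sqrt D)$-net of the unit sphere of their span. The logarithm of the total number of points is at most

$$k\ln(eN/k)+k\ln(3\sqrt D/\nu)\le\tfrac12t(D)\,(q^\star(D)+C'k),$$

where $C'$ depends only on $\epsilon$. Let $p=\lceil(1+\epsilon)(q^\star(D)+C'k)\rceil$. All net points $z$ satisfy $\rho_-\le\|Sz\|^2\le\rho_+$, except with probability at most

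$$2\exp\Big(-\frac{p\,t(D)}2\Big[\frac1{1+\epsilon/4}-\frac1{1+\epsilon}\Big]\Big).$$

On this event, $S$ has norm at most $\sqrt{\rho_+}/(1-\nu)$ on each span. Approximating by net points and using $\rho_+\le D\rho_-$ gives, for all $k$-sparse $v$,

$$\frac{(1-2\nu)^2\rho_-}{(1-\nu)^2}\|\Phi v\|^2\le\|S\Phi v\|^2\le\frac{\rho_+}{(1-\nu)^2}\|\Phi v\|^2 .$$

Now apply Chernoff's bound to two fixed vectors that attain $\beta_{2K}$ and $\alpha_{2K}$. Except with probability $2e^{-c'p}$, we have $\|S\Phi v_+\|^2\ge(1-\nu)\beta_{2K}^2$ and $\|S\Phi v_-\|^2\le(1+\nu)\alpha_{2K}^2$. Hence

$$1+\hat\gamma\ge\frac{(1-\nu)(1-2\nu)^2}{(1+\nu)D_1}(1+\gamma_{2K})\ge\frac{1+\gamma_{2K}}D .$$

If $\alpha_{2K}=0$, the same inequalities give $\hat\gamma=\infty$. For large enough $C'$, the total failure probability is at most $e^{-c(p+2)}$. ∎

## APPENDIX B
## HIDING A SPARSE DIRECTION

Divide $kn$ indices into $k$ blocks of size $n$. Let $T$ contain one index from each block, chosen uniformly and independently, and put $u=\mathbf 1_T/\sqrt k$. For $\rho>0$ write

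$$\theta=\rho-1,\qquad\lambda=1-1/\rho .$$

Let $G$ be an $m\times kn$ matrix with independent rows. The rows are $\mathcal N(0,I)$ under $\mathbb P_0$ and $\mathcal N(0,I+\theta uu^T)$ under $\mathbb P_u$. We write $\operatorname{Av}_u$ for the average over $u$, and $\mathbb P=\operatorname{Av}_u\mathbb P_u$.

Fix a procedure that uses an independent random seed and makes at most $q$ products with $G$ or $G^T$.

*Proposition 6:* Let $\epsilon,\eta\in(0,1)$, $\omega\ge1$ and $\max\{q,k\ln n\}\le m\le\omega k\ln n$. Assume one of the following.

- Case A: $\rho\ne1$ and $q\,d(\rho)\le2(1-\epsilon)k\ln n$.
- Case B: $\rho\le\rho_0$ and $q\ln(1/\rho)\le2(1-\epsilon)k\ln n$, where $\rho_0\in(0,1)$ is a sufficiently small constant depending only on $\epsilon$.

There are $c\in(0,1)$ and $n_0$, depending only on $\epsilon,\eta,\omega$ and, in Case A, on $\rho$, such that the following hold for $n\ge n_0$ and every event $E$ determined by the seed and the answers.

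1) If $\mathbb P_0(E)\le n^{-\eta k}$, then $\mathbb P(E)\le n^{-ck}$.
2) If $k\le n^c$, then $|\mathbb P(E)-\mathbb P_0(E)|\le\eta$.

The case $q=0$ is trivial. Otherwise we strengthen the procedure by giving it $q$ rounds, in the $i$th of which it obtains first $Gv_i$ and then $G^Tw_i$. By orthogonalizing and adding dummy probes, we may take the $v_i$ to be orthonormal, and likewise the $w_i$.

Let $V_i=[v_1,\dots,v_i]$, $W_i=[w_1,\dots,w_i]$, $P_i=V_iV_i^T$ and $Q_i=W_iW_i^T$. A superscript $\perp$ denotes the complementary projection. Introduce further independent standard Gaussians $a_{lj}$, $1\le l,j\le q$, which the procedure does not see, and put

$$h_j=Q_{j-1}^\perp Gv_j+\sum_{l<j}a_{lj}w_l,\qquad r_l=P_l^\perp G^Tw_l+\sum_{j\le l}a_{lj}v_j .$$

Let $H_i$ have columns $h_1,\dots,h_i$, let $X_i$ have rows $r_1^T,\dots,r_i^T$, and let $A_i=(a_{lj})_{l,j\le i}$. Let $\mathcal F_i$ be generated by the seed, all $a_{lj}$, and the answers in the first $i$ rounds. We omit the subscript $i$ when it is fixed.

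*Lemma 7:* Under $\mathbb P_0$, each of $H$ and $X$ is a standard Gaussian matrix. Furthermore,

$$Q^\perp GV=Q^\perp H,\qquad W^TG=X+(W^TH-A)V^T. \tag{7}$$

Suppose instead that the rows of $G$ have covariance $\Sigma=I+U\Theta U^T\succ0$, with $\Theta$ symmetric and invertible. Put $\Gamma=U^TPU$ and $Y=Q^\perp GPU$. The likelihood ratio on $\mathcal F_i$ with respect to $\mathbb P_0$ is

$$\Lambda_\Sigma=\frac{\exp\big(\frac12\operatorname{tr}[QG(I-\Sigma^{-1})G^T]\big)}{(\det\Sigma)^{i/2}}\cdot\frac{\exp\big(\frac12\operatorname{tr}[(\Theta^{-1}+\Gamma)^{-1}Y^TY]\big)}{\det(I+\Theta\Gamma)^{(m-i)/2}}. \tag{8}$$

*Proof:* By induction and rotation invariance, after each product the unobserved block $Q^\perp GP^\perp$ is conditionally standard Gaussian on the corresponding subspaces.

Condition on the seed, the answers preceding $Gv_j$, and the first $j-1$ columns of $(a_{lj})$. This determines $h_1,\dots,h_{j-1}$. The two terms of $h_j$ are then independent standard Gaussians on complementary subspaces, so $H$ is standard Gaussian. The argument for $X$ is the same, using rows of $(a_{lj})$.

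The first identity in (7) follows from the definition of $h_j$. For the second, note that $w_l^Th_j$ equals $a_{lj}$ if $l<j$ and equals $w_l^TGv_j$ if $l\ge j$. Row $l$ of $(W^TH-A)V^T$ is therefore $\sum_{j\le l}(w_l^TGv_j-a_{lj})v_j^T=w_l^TG-r_l^T$.

Finally, $\Lambda_\Sigma$ is the conditional expectation of the full likelihood ratio given $\mathcal F_i$. The full ratio factors over rows in any orthonormal basis of $\mathbb R^m$ beginning with $w_1,\dots,w_i$. The first $i$ rows are known and give the first factor of (8). Each other row is known only on the range of $P$. Integrating out the rest leaves the likelihood ratio of its marginal, which has covariance $I+V^TU\Theta U^TV$. The Woodbury and determinant identities give the second factor. ∎

For a single direction, put $\zeta=\zeta_i(u)=\|P_iu\|^2$. Then (8) becomes

$$\Lambda_u=\rho^{-i/2}e^{\lambda\|QGu\|^2/2}\,(1+\theta\zeta)^{-(m-i)/2}\exp\frac{\theta\|Q^\perp GPu\|^2}{2(1+\theta\zeta)}. \tag{9}$$

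For $R\ge5$ and $\tau>0$ with $(1+|\theta|)\tau\le\epsilon/8$, define

$$\Omega_i=\{\|H_i\|\le R\sqrt m,\ \|A_i\|\le R\sqrt m\},\qquad\bar\Lambda_u=\Lambda_u\mathbf 1_{\Omega_i}\mathbf 1\{\zeta_i(u)\le\tau\}.$$

By (7), wherever $\bar\Lambda_u\ne0$ we have

$$\|Q^\perp GPu\|\le R\sqrt{m\tau},\qquad\big|\|QGu\|-\|Xu\|\big|\le2R\sqrt{m\tau}. \tag{10}$$

*Lemma 8:* Let $u\ne u'$ and $s=\langle u,u'\rangle$, with $|\theta|s\le1-\epsilon/2$. Then

$$\mathbb E_0[\bar\Lambda_u\bar\Lambda_{u'}]\le\exp\big(C_0(qs^2+m\tau s+m\tau^2)\big),$$

where $C_0$ depends only on $\epsilon$, $R$ and $\max\{1,|\theta|\}$.

*Proof:* We compare the product with a single likelihood ratio. Let $U=[u,u']$ and $\Sigma^{-1}=I-\lambda UU^T$. Its eigenvalues on the range of $U$ are $(1\pm\theta s)/\rho>0$. Moreover, $\Sigma=I+U\Theta U^T$ with

$$\Theta^{-1}=\frac1\theta\begin{pmatrix}1&-\theta s\\-\theta s&1\end{pmatrix}.$$

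Put $B=\theta(\Theta^{-1}+\Gamma)$ and let $B_0$ be its diagonal part. The terms involving $QG$ cancel between (8) and (9), leaving

$$\ln\frac{\Lambda_u\Lambda_{u'}}{\Lambda_\Sigma}=-\frac i2\ln(1-\theta^2s^2)+\frac{m-i}2\ln\frac{1-F}{1-\theta^2s^2}+\frac\theta2\operatorname{tr}[(B_0^{-1}-B^{-1})Y^TY],$$

where

$$F=1-\frac{\det B}{\det B_0}=\frac{\theta^2(s-\Gamma_{12})^2}{(1+\theta\Gamma_{11})(1+\theta\Gamma_{22})}.$$

Suppose that $\bar\Lambda_u\bar\Lambda_{u'}\ne0$, so that all entries of $\Gamma$ have magnitude at most $\tau$.

Since $1-\theta^2s^2\ge\epsilon/2$, the first term is $O(qs^2)$.

Next, $F\ge\theta^2(s^2-2s\tau)(1-2|\theta|\tau)$, so $\theta^2s^2-F\le2\theta^2(1+|\theta|)s\tau$. By $\ln z\le z-1$, the second term is at most a constant times $m\tau s$.

Finally, $\|B-I\|\le|\theta|(s+2\tau)\le1-\epsilon/4$ and $\|B-B_0\|\le|\theta|(s+\tau)$. Hence $\|B_0^{-1}-B^{-1}\|=O(s+\tau)$. By (10), $\operatorname{tr}Y^TY\le2R^2m\tau$, so the third term is $O(m\tau(s+\tau))$.

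The lemma follows from $\mathbb E_0\Lambda_\Sigma=1$. ∎

Strongly overlapping directions need a different estimate, and it is this estimate that fixes the constant in (5). Let $T'$ denote the support of $u'$. For $J\subseteq T$ and $\delta\in(0,1]$, put

$$\Psi(u,J)=\mathbb E_0\Big[\bar\Lambda_u\big(\operatorname{Av}_{u'}\bar\Lambda_{u'}\mathbf 1\{T\cap T'=J\}\big)^\delta\Big].$$

*Lemma 9:* There are $\delta$, $R$ and $\tau_0>0$, depending only on $\epsilon,\omega$ and, in Case A, on $\rho$, such that for all $0<\tau\le\tau_0$, $0\le i\le q$, $u$ and $J\subseteq T$,

$$\mathbb P_u(\{\zeta_i\le\tau\}\setminus\Omega_i)\le2n^{-k}, \tag{11}$$

$$\Psi(u,J)\le\big(e^{C_0m\tau^2}n^{-\epsilon|J|/4}\big)^\delta. \tag{12}$$

*Proof:* Put $j=|J|$ and $s=j/k$. The probability that $T\cap T'=J$ is at most $n^{-j}$, and on this event $\langle u,u'\rangle=s$. By Lemma 7,

$$\mathbb P_0(\Omega_i^c)\le2e^{-(R-2)^2m/2}. \tag{13}$$

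In each case we will choose a constant $s_1\in(0,1)$ such that

$$|\theta|s_1\le1-\epsilon/2,\qquad C_0qs_1\le\tfrac14k\ln n . \tag{14}$$

Require $C_0\omega\tau_0\le1/4$. For $s<s_1$, Hölder's inequality, $\mathbb E_0\bar\Lambda_u\le1$ and Lemma 8 give

$$\Psi(u,J)\le\big(n^{-j}e^{C_0(qs^2+m\tau s+m\tau^2)}\big)^\delta\le\big(n^{-j/2}e^{C_0m\tau^2}\big)^\delta,$$

which implies (12). It remains to arrange (11) and (14), and to treat $s\ge s_1$.

Case A: Define

$$d_\delta(z)=-\ln z-\delta^{-1}\ln(1-\delta(z-1)).$$

The likelihood ratio of $\mathcal N(0,z)$ to $\mathcal N(0,1)$ has $(1+\delta)$th moment $e^{\delta d_\delta(z)/2}$ under the latter. The function $d_\delta$ is convex and nonnegative, vanishes at $1$, and tends to $d$ as $\delta\to0$. Choose $\delta$ so that

$$\delta(\rho-1)<1,\qquad(1-\epsilon)d_\delta(\rho)<(1-\epsilon/2)d(\rho). \tag{15}$$

Hölder's inequality for the full likelihood ratio gives

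$$\mathbb P_u(\Omega_i^c)\le\big(e^{md_\delta(\rho)/2}\,\mathbb P_0(\Omega_i^c)\big)^{\delta/(1+\delta)}.$$

By (13), a large enough $R$ makes this at most $2e^{-m}$, which proves (11). This fixes $C_0$, and (14) then holds for a small enough constant $s_1$.

Choose $\rho'>\rho$ so close to $\rho$ that (15) still holds with $\rho'$ on the left-hand sides, and that $\ln(\rho'/\rho)\le\delta\epsilon s_1d(\rho)/16$. Let $\lambda'=1-1/\rho'>\lambda$ and

$$\tilde\Lambda_u=(\rho')^{-i/2}e^{\lambda'\|Xu\|^2/2}.$$

For real $a,b$ we have $\lambda(a+b)^2\le\lambda'a^2+(|\lambda|+\lambda^2/(\lambda'-\lambda))b^2$. Thus (9) and (10) give, for a constant $C_1$,

$$\bar\Lambda_u\le\Delta\tilde\Lambda_u,\qquad\Delta=(\rho'/\rho)^{q/2}e^{C_1m\tau}.$$

Require $2C_1\omega\tau_0\le\delta\epsilon s_1/8$. For $s\ge s_1$ we then have $\Delta^{1+\delta}\le\Delta^2\le n^{\delta\epsilon j/4}$.

The variable $\tilde\Lambda_u$ is an ordinary likelihood ratio for the standard Gaussian matrix $X$, so adaptivity has been removed. Let $\tilde\Lambda_J$ be the likelihood ratio of the columns of $X$ in $J$ for the covariance $I+(\rho'-1)u_Ju_J^T$. If $T\cap T'=J$, then $u'_J=u_J$, and the conditional expectation of $\tilde\Lambda_{u'}$ given the columns in $T$ is $\tilde\Lambda_J$. Conditional Jensen's inequality gives

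$$\Psi(u,J)\le\Delta^{1+\delta}n^{-\delta j}\,\mathbb E_0[\tilde\Lambda_u\tilde\Lambda_J^\delta]=\Delta^{1+\delta}n^{-\delta j}\,\mathbb E_0\tilde\Lambda_J^{1+\delta}.$$

Since $\|u_J\|^2=s$, convexity yields

$$\mathbb E_0\tilde\Lambda_J^{1+\delta}=e^{i\delta d_\delta(1+(\rho'-1)s)/2}\le e^{q\delta s\,d_\delta(\rho')/2}\le n^{\delta(1-\epsilon/2)j}.$$

Together these bounds prove (12).

Case B: Take $\delta=1$, $R=5$ and $s_1=1-\epsilon/2$. Since $|\theta|<1$, the constant $C_0$ depends only on $\epsilon$. Since $q\le2k\ln n/\ln(1/\rho_0)$, condition (14) holds for small enough $\rho_0$.

Both $\theta$ and $\lambda$ are negative. Require $\omega\tau_0\le\epsilon/4$. On $\{\zeta\le\tau\}$, (9) gives

$$\Lambda_u\le\rho^{-q/2}e^{m\tau}\le n^{(1-3\epsilon/4)k}.$$

With (13) and $m\ge k\ln n$, this proves (11). For $s\ge s_1$, the last bound is at most $n^{(1-\epsilon/4)j}$. Applying it to $\bar\Lambda_{u'}$ gives $\Psi(u,J)\le n^{-\epsilon j/4}$. ∎

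The last lemma is deterministic. Its sampling step is Maurey's empirical method [18].

*Lemma 10:* Fix $\tau,\chi\in(0,1)$ and $\omega\ge1$, and let $n$ be sufficiently large in terms of these. Let $P$ be an orthogonal projection on $\mathbb R^{kn}$ of rank at most $\omega k\ln n$. There is a list $\mathcal L$ of at most $n^{\chi k}$ index sets, each of size $\ell=\lceil\tau k/16\rceil$, such that every $k$-element set $T$ with $\|P\mathbf 1_T\|^2>\tau k$ contains a member of $\mathcal L$.

*Proof:* Put $p=\chi/6$ and $\xi=p\tau/48$. Call an index $j$ heavy if $P_{jj}>\xi$. Taking the trace shows that there are at most $\omega k\ln n/\xi$ heavy indices.

Let $T_1$ be the heavy part of $T$. Form $T_2$ by keeping each other element of $T$ independently with probability $p$, and put $z=P(\mathbf 1_{T_1}+p^{-1}\mathbf 1_{T_2})$. Then $\mathbb E|T_2|\le pk$ and $\mathbb E\|z-P\mathbf 1_T\|^2\le k\xi/p$. By Markov's inequality, some outcome satisfies

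$$|T_2|\le3pk,\qquad\|z-P\mathbf 1_T\|\le\sqrt{\tau k}/4 .$$

The unit vector $v=z/\|z\|$ lies in the range of $P$, so

$$\langle v,\mathbf 1_T\rangle\ge\|P\mathbf 1_T\|-2\|z-P\mathbf 1_T\|>\sqrt{\tau k}/2 .$$

Let $O(v)=\{j:|v_j|>\sqrt{\tau/k}/4\}$, which has at most $16k/\tau$ elements. Indices of $T$ outside $O(v)$ contribute at most $\sqrt{\tau k}/4$ to the inner product. By the Cauchy–Schwarz inequality, $|T\cap O(v)|>\tau k/16$.

Let $\mathcal L$ consist of all $\ell$-element subsets of the sets $O(v)$, where $T_1$ ranges over sets of at most $k$ heavy indices and $T_2$ over sets of at most $3pk$ indices, with $z\neq0$. Then

$$|\mathcal L|\le\Big(\frac{e\omega\ln n}\xi\Big)^k\Big(\frac{en}{3p}\Big)^{3pk}2^{16k/\tau}\le n^{\chi k}$$

for large $n$, since $3p=\chi/2$. ∎

*Proof of Proposition 6:* For an index set $I$, define at round $i$

$$Z_I=\operatorname{Av}_u\bar\Lambda_u\mathbf 1\{I\subseteq T\}.$$

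Splitting according to $T\cap T'$ and using the subadditivity of $z\mapsto z^\delta$ gives

$$\mathbb E_0Z_I^{1+\delta}\le\operatorname{Av}_u\sum_{J:\,I\subseteq J\subseteq T}\Psi(u,J). \tag{16}$$

The probe $v_{i+1}$, and hence $P_{i+1}$, is $\mathcal F_i$-measurable. Suppose that $P_{i+1}$ determines a list $\mathcal L$ of at most $L$ sets of size $\ell$, such that $\zeta_{i+1}(u)>\tau$ forces $T$ to contain one of them. Then

$$\pi_i:=\mathbb P(\Omega_i\cap\{\zeta_i\le\tau<\zeta_{i+1}\})\le\mathbb E_0\sum_{I\in\mathcal L}Z_I .$$

Hölder's inequality, (16) and (12) give

$$\pi_i^{1+\delta}\le L^\delta\sum_{|I|=\ell}\mathbb E_0Z_I^{1+\delta}\le\big(Le^{C_0m\tau^2}\big)^\delta\sum_{j\ge\ell}\binom kj\binom j\ell n^{-\delta\epsilon j/4}. \tag{17}$$

Let $Z$ be $Z_\emptyset$ at round $q$. Then $1-\mathbb E_0Z$ is the $\mathbb P$-probability that $\zeta_q>\tau$ or that $\Omega_q$ fails. Considering the first round in which the overlap exceeds $\tau$, and using (11), we get

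$$1-\mathbb E_0Z\le2(q+1)n^{-k}+\sum_{i<q}\pi_i . \tag{18}$$

Also, by (16) and (12),

$$\mathbb E_0Z^{1+\delta}\le e^{\delta C_0m\tau^2}(1+n^{-\delta\epsilon/4})^k. \tag{19}$$

For part 1), fix $\tau\le\tau_0$ with $C_0\omega\tau\le\min\{\epsilon/256,\eta/2\}$. Apply Lemma 10 with $\chi=\epsilon\tau/256$. Since $\ell\ge\tau k/16$, (17) gives

$$\pi_i^{1+\delta}\le3^kn^{-\delta\epsilon\tau k/128}.$$

As $q\le\omega k\ln n$, the right side of (18) is at most $n^{-c_1k}$ for some $c_1>0$ and all large $n$. By Hölder's inequality and (19),

$$\mathbb P(E)\le n^{-c_1k}+\mathbb E_0[Z\mathbf 1_E]\le n^{-c_1k}+2^k\big(n^{\eta k/2}\,\mathbb P_0(E)\big)^{\delta/(1+\delta)}\le n^{-ck}.$$

For part 2), take $\tau=1/m$, which is at most $\tau_0$ for large $n$. If $\|Pu\|^2>\tau$, the triangle inequality shows that $P_{jj}>\tau/k$ for some $j\in T$. There are at most $qkm$ such indices, so (17) applies with $\ell=1$ and $L=qkm$.

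Let $k\le n^c$ with $c$ small. The sum in (17) is then $O(kn^{-\delta\epsilon/4})$, while $q,m\le\omega n^c\ln n$. Hence the right side of (18) tends to zero and that of (19) tends to one as $n\to\infty$, uniformly over all procedures and admissible parameters. It follows that

$$\mathbb E_0\big[Z^{1+\delta}-1-(1+\delta)(Z-1)\big]\to0 .$$

The integrand is nonnegative, and it is bounded away from zero outside every neighborhood of $Z=1$. Thus $Z\to1$ in probability, and

$$\mathbb P_0(E)-\mathbb P(E)\le\mathbb E_0(1-Z)_+\to0 .$$

Applying this also to the complement of $E$ completes the proof. ∎

## APPENDIX C
## PROOFS OF THEOREMS 2, 3 AND 5

Let $n=\lfloor N/(4K)\rfloor$. Take $k=2K$ for Theorems 2 and 3, and $k=\lfloor K/2\rfloor\ge K/3$ for Theorem 5. For large $C$ we have $\ln(N/K)\le(1+\epsilon/4)\ln n$. Put $m=\lceil\omega_0k\ln n\rceil$ and

$$\Phi=\frac1{\sqrt m}\begin{pmatrix}G_-&G_+&G_0\\0&0&0\end{pmatrix},$$

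where $G_\pm$ have size $m\times kn$ and $G_0$ supplies the remaining columns. In the *null model*, the three blocks are independent and standard Gaussian.

Given $\epsilon_0>0$, the singular value bounds of Appendix A and a union bound over $(eN/2K)^{2K}$ supports show that, for a large constant $\omega_0$,

$$\Pr\nolimits_{\rm null}(\gamma_{2K}>\epsilon_0)\le n^{-k}. \tag{20}$$

We also take $\omega_0\ge1$ large enough that $m$ exceeds the budget, and $C$ large enough that $m\le M$. Proposition 6 will be used with $\omega=\omega_0+1$.

A product with $\Phi$ or $\Phi^T$ can be simulated by one product with a single block, if the other blocks are treated as part of the seed. We can therefore apply Proposition 6 to $G_-$ and $G_+$ in turn.

*Proof of Theorem 2:* Let $q\le(1-\epsilon)q^\star(D)$. Since $(1-\epsilon)(1+\epsilon/4)^2\le1-\epsilon/2$,

$$q\,(1+\epsilon/4)\,t(D)\le2(1-\epsilon/2)k\ln n. \tag{21}$$

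Choose $D_2\ge2$, depending only on $\epsilon$, so that every $D\ge D_2$ satisfies $\ln(8D)\le(1+\epsilon/4)t(D)$ and $1/(8D)\le\rho_0(\epsilon/2)$.

Suppose first that $1+\epsilon\le D\le D_2$. Choose $\epsilon_0\le\epsilon$ so that $t((1+\epsilon_0)^3D)\le(1+\epsilon/4)t(D)$ throughout this interval. Let $D'$ be the least integer power of $1+\epsilon_0$ that is at least $(1+\epsilon_0)^2D$. Only finitely many values of $D'$ occur, so all constants can be chosen independently of $D$.

Plant independent directions $u_\pm$ in $G_\pm$, with variances $\rho_\pm(D')$. By (21), Case A applies to each, with $\epsilon/2$ in place of $\epsilon$.

Let $E=\{\hat\gamma>\epsilon_0\}$. By (20) and $\eta$-soundness, its null probability is at most

$$n^{-k}+(K/N)^{\eta K}\le n^{-\eta k/4}.$$

After planting $u_-$, part 1) of Proposition 6 bounds its probability by $n^{-c_1k}$. A second application, with $c_1$ in place of $\eta$, bounds it by $n^{-c_2k}$ after planting $u_+$ as well.

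Regard $u_\pm$ as $2K$-sparse vectors in $\mathbb R^N$. Then $\|\Phi u_\pm\|^2$ is distributed as $\rho_\pm(D')\chi_m^2/m$. Except with probability $2e^{-c_3m}$,

$$1+\gamma_{2K}\ge\frac{\|\Phi u_+\|^2}{\|\Phi u_-\|^2}>\frac{D'}{1+\epsilon_0}\ge D(1+\epsilon_0).$$

Outside $E$, this gives both conclusions. The total failure probability is at most $(K/N)^{cK}$.

Now suppose that $D>D_2$. Take $\epsilon_0=\epsilon$ and plant only $u_-$, with $\rho=1/(8D)$. By (21), Case B applies and bounds the probability of $E$ in the same way. Consider $u_-$ and any one column of $G_+$. Except with probability $2e^{-c_3m}$,

$$\|\Phi u_-\|^2\le2\rho,\qquad\beta_{2K}^2\ge1/2 . \tag{22}$$

Hence $1+\gamma_{2K}\ge2D>D(1+\epsilon)$, and the conclusions follow as before. ∎

*Proof of Theorem 3:* Use the same matrices. If $c$ is small and $C$ is large, then $K\le N^c$ implies the hypothesis of part 2) of Proposition 6. At most two applications, with $\eta=\epsilon/2$, show that the probability of any decision changes by at most $\epsilon$ between the null and planted models.

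For large $C$, each model produces a matrix of its own kind with probability at least $1-\epsilon/4$. A procedure with success probability $1/2+\epsilon$ would thus show a change of at least $3\epsilon/2$, a contradiction. ∎

*Proof of Theorem 5:* Take $\epsilon_0=\epsilon$ and plant only $u_-$, with $\rho=n^{-k/q}$. For small $c$ we have $\rho\le\rho_0(1/2)$, so Case B applies with parameter $1/2$.

Forming $y=\Phi x_0$ and running the procedure is a sound monitor with budget $q$. By (20) and Proposition 6, the inequality $\hat\gamma\le\epsilon$ and (22) hold together with probability at least $2/3$. Fix $\Phi$ and $u_-$ for which this remains true over the seed alone.

The two pairs

$$x=x_0\pm\sigma u_-,\qquad e=\mp\sigma\Phi u_-$$

have $K$-sparse signals and give the same $y$. Every $\hat x$ is at distance at least $\sigma$ from one of the two signals. For one choice of sign, therefore, $\hat\gamma\le\epsilon$ and $\|x-\hat x\|\ge\sigma$ hold together with probability at least $1/3$. Finally, (22) gives $\|e\|/\beta_{2K}\le2\sigma\sqrt\rho$, and

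$$\rho^{-1/2}=n^{k/(2q)}\ge(N/K)^{K/(12q)}. \qquad∎$$
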